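# Bounded Variation of Tame Feasible Sets and a Universal Penalty for Dynamic Barrier Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained and lexicographic learning methods tighten the thresholds of several losses in an order that is not known in advance. Their analysis usually relies on bounded Lagrange multipliers, which lexicographic problems typically lack. We give a replacement for this assumption that holds for all *tame* losses, including polynomials and standard neural networks. For any number of constraints, there is one bounded, monotone, tame function of the thresholds whose increments dominate the Hausdorff distance between nested feasible sets. The feasible set therefore has bounded total variation along every monotone schedule, and for polynomial losses the bound is independent of the coefficients. For one threshold, this is a form of the Kurdyka–Łojasiewicz inequality. Our function gives an exact penalty for all thresholds at once. It also gives a Lyapunov function for the dynamic barrier flow with non-negative barriers, and an $O(1/t)$ KKT rate without constraint qualifications. Finally, we show that the principle holds for the order of a tame convex cone if and only if the cone is polyhedral.

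## 1 Introduction

A learned model often has to meet several requirements at once, such as accuracy on different tasks, fairness, and sparsity. Given an objective $f$, losses $g=(g_1,\dots,g_m)$ and a compact domain $X\subset\mathbb R^d$, the trade-off can be written as

$$\min_\theta f(\theta)\quad s.t.\quad \theta\in S(c):=\{\theta\in X\colon g(\theta)\le c\},\tag{1}$$

where $c\in\mathbb R^m$ is a vector of thresholds. Lexicographic optimization is the extreme case in which the thresholds are the minima of the losses.

Gong, Liu & Liu (2021) argued that (1) is preferable to a weighted sum of losses, and proposed a single algorithm, *dynamic barrier gradient descent*, for all thresholds. Their analysis treats $m=1$. It uses the penalty $f+\mu[g-c]_+$, which decreases when $\mu$ exceeds the multipliers. There are three obstacles to a theory as general as the algorithm:

- *Unbounded Multipliers.* In the lexicographic case the constraint gradients vanish on the feasible set, and in general no finite $\mu$ works. Their rate for the KKT score then drops from $O(1/t)$ to $O(1/\sqrt t)$ for the default barrier.

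- *Moving Thresholds.* With several constraints, the current loss values trace a monotone path in $\mathbb R^m$, which may change direction infinitely often. An error bound at one threshold, or along one tame path, does not control it.

- *Invariance.* Increasing transformations of the losses leave the feasible sets unchanged, but can change multipliers and error bound constants arbitrarily.

All three lead to one geometric question: *if the thresholds are lowered in an arbitrary order, how far can the feasible set move in total?*

**Our Contributions** For tame losses on a ball of radius $R$, we construct a tame non-decreasing function $\Psi\colon\mathbb R^m\to[0,CR]$ such that

$$d_H(S(c),S(c'))\le\Psi(c')-\Psi(c)\qquad\text{whenever } c\le c' \text{ and } S(c)\neq\emptyset,\tag{2}$$

where $d_H$ is the Hausdorff distance. Thus the total movement is at most $CR$. No convexity, smoothness or constraint qualification is required. For polynomials on the ball, $C$ depends only on $d$, $m$ and the degree.

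Section 3.1 states this theorem and derives the exact penalty. Sections 3.2–3.3 apply it to the dynamic barrier flow and to projected steps. Section 3.4 shows that the theorem characterizes polyhedral orders, and that it already fails for one $2\times2$ matrix inequality. All proofs are in Section 5.

---

**Algorithm 1** Dynamic Barrier Flow with $m$ Constraints

Choose targets $\hat c_i\in[-\infty,\infty)$ and barriers $\phi_{i,t}\ge0$. With $I_t=\{i\colon g_i(\theta_t)\ge\hat c_i\}$, follow

$$\frac{d\theta_t}{dt}=-v_t,\qquad v_t=\arg\min_v\left\{\|\nabla f(\theta_t)-v\|^2\quad s.t.\quad\nabla g_i(\theta_t)^\top v\ge\phi_{i,t},\ \ i\in I_t\right\}.\tag{3}$$

---

## 2 Main Method

Algorithm 1 contains several known methods. For $\hat c_i=\inf g_i$, it is the lexicographic flow of Gong et al. (2021, Eq. (27)), with any barriers that satisfy their sign condition. For general targets it drops strictly satisfied constraints, as in Muehlebach & Jordan (2022). For $\hat c_i=-\infty$ and zero barriers, it is the continuous version of gradient episodic memory (Lopez-Paz & Ranzato, 2017).

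**The Threshold Path** Let $c_t=g(\theta_t)\vee\hat c$, where $\vee$ is the coordinatewise maximum. The barriers make $c_t$ non-increasing, so $\theta_t$ lies in a shrinking set $S(c_t)$. The optimality conditions of (3) give

$$v_t=\nabla f(\theta_t)+w_t,\qquad w_t=\sum_{i\in I_t}\lambda_{i,t}\nabla g_i(\theta_t),\qquad\lambda_{i,t}\ge0,\qquad w_t^\top v_t=\sum_{i\in I_t}\lambda_{i,t}\phi_{i,t}.$$

Put $n_t=w_t/\|w_t\|$, with $n_t=0$ if $w_t=0$, and decompose

$$v_t=\ell_tn_t+u_t,\qquad\ell_t=n_t^\top v_t\ge0.$$

The component $u_t$ decreases $f$, while $\ell_t$ is the speed at which the constraints push $\theta_t$. We will bound $\int\ell_t\,dt$ by the movement of $S(c_t)$, without estimating $\lambda_t$.

**Tame Losses** Fix an o-minimal structure on the real field. *Tame* and *definable* both mean definable in this structure (van den Dries & Miller, 1996). Examples include semialgebraic functions, analytic functions restricted to a closed ball, and square or cross-entropy losses of networks with ReLU, sigmoid or softmax units.

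A *definable family* is one that is definable jointly in its variables and parameters. The parameters may be polynomial coefficients, the entries of a dataset of fixed size, or the radius $R$.

## 3 Theoretical Analysis

### 3.1 Basic Characterization: Potential and Exact Penalty

Let $\mathbb B_R\subset\mathbb R^d$ be the closed ball of radius $R$ about the origin, and set $\operatorname{dist}(\theta,\emptyset)=2R$. A set-valued map $S\colon\mathbb R^m\rightrightarrows\mathbb B_R$ is *increasing* if $c\le c'$ implies $S(c)\subset S(c')$.

**Theorem 3.1.** *Let $S$ range over a definable family of increasing maps $\mathbb R^m\rightrightarrows\mathbb B_R$ with closed graphs. There are a constant $C$, depending only on the family, and a definable family of non-decreasing functions $\Psi\colon\mathbb R^m\to[0,CR]$ such that*

$$\operatorname{dist}(\theta,S(c))-\operatorname{dist}(\theta,S(c'))\le\Psi(c')-\Psi(c),\qquad\forall\,\theta\in\mathbb B_R,\ \ c\le c'.\tag{4}$$

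*In particular, (2) holds, and every sequence $c^0\ge c^1\ge\cdots$ with $S(c^k)\ne\emptyset$ satisfies*

$$\sum_kd_H(S(c^k),S(c^{k+1}))\le CR.\tag{5}$$

The theorem applies to (1) whenever $X\subset\mathbb B_R$ is compact and definable, and the $g_i$ are lower semicontinuous and definable. For a fixed network architecture and sample size, $C$ is independent of the data. For linear constraints $A\theta\le c$ on the ball, it is independent of $A$, although the constant of Hoffman (1952) is unbounded over $A$.

The case $m=1$ is in essence known (Section 3.5). Applying it to one coordinate at a time gives a bound that grows with the number of switches between coordinates. The bound (5) does not depend on that number.

Define the penalty

$$P_\mu(\theta)=f(\theta)+\mu\,\Psi(g(\theta)\vee c).\tag{6}$$

**Corollary 3.2.** *In the setting of (1) just described, the same $\Psi$ has the following properties at every $c$ with $S(c)\neq\emptyset$.*

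*1) For all $\theta\in X$, $\operatorname{dist}(\theta,S(c))\le\Psi(g(\theta)\vee c)-\Psi(c)$.*

*2) If $f$ is any $G$-Lipschitz function and $\mu>G$, the minimizers of $P_\mu$ on $X$ are exactly the solutions of (1).*

*3) Let $f,g$ be $C^1$ and let $\Psi$ be differentiable at $c$. If $\theta\in S(c)$ and $\lambda\ge0$ satisfy $\nabla f(\theta)+\sum_i\lambda_i\nabla g_i(\theta)=0$ and $\lambda^\top(g(\theta)-c)=0$, then $\lambda\le\|\nabla f(\theta)\|\,\nabla\Psi(c)$.*

Hence one nonlinear combination of the losses, with one finite coefficient, covers all thresholds, including the lexicographic ones.

### 3.2 Constrained and Lexicographic Optimization with Unbounded Multipliers

Following Gong et al. (2021), we measure progress by the KKT score

$$K_\nu(t)=\|v_t\|^2+\nu\sum_{i\in I_t}\phi_{i,t},\qquad\nu\ge0.$$

No slackness term is needed, because strictly satisfied constraints carry no multiplier. Take $X=\mathbb B_R$, and define $P_\mu$ by (6) with $c=\hat c$.

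**Assumption 3.3.** *The functions $f,g$ are $C^1$, the restriction of $g$ to $\mathbb B_R$ is definable, and $\|\nabla f\|\le G$ on $\mathbb B_R$ for some $G>0$. The curve $\theta\colon[0,T)\to\mathbb B_R$, with $T\le\infty$, is locally absolutely continuous and satisfies (3) almost everywhere, with measurable barriers.*

**Theorem 3.4.** *Under Assumption 3.3, we have:*

*1) $\int_0^T\ell_t\,dt\le CR$.*

*2) For $\mu\ge G$ and $0\le s\le t<T$,*

$$P_\mu(\theta_t)+\int_s^t\left(\|u_r\|^2+(\mu-G)\ell_r\right)dr\le P_\mu(\theta_s).$$

*3) Let $A=2(C+1)GR+\nu\sum_i\left(g_i(\theta_0)-\min_{\mathbb B_R}g_i\right)$. For $A/G^2\le t<T$,*

$$\operatorname*{ess\,inf}_{s\in[0,t]}K_\nu(s)\le A/t.$$

The constant $C$ is independent of $f$, the targets, the barriers and the initial point. Part 2 replaces the requirement $\mu\ge\lambda_{\max}$ of Gong et al. by $\mu\ge G$. Part 3 removes their gap between the constrained and lexicographic rates for tame losses and bounded trajectories, with any number of constraints.

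If $f$ is constant, then $\ell_t=\|v_t\|$ and the whole trajectory has length at most $CR$. This covers every flow $\dot\theta=-\sum_i\lambda_{i,t}\nabla g_i$ with non-negative weights along which no loss increases.

The next example shows why strictly satisfied constraints are dropped in (3). Giving them negative barriers, as the sign condition of Gong et al. permits, can make the flow circle forever.

**Example 3.5.** *Let $\theta=(s,x,y)$, $\hat c=0$, and*

$$g=s\,(1,\ 2+x,\ 2+y,\ -5-x-y),\qquad\phi=s\,(1,\ 2+x+y,\ 2+y-x,\ -5-2y).$$

*Then $\operatorname{sign}\phi_i=\operatorname{sign}g_i$ when $x^2+y^2<2$. Impose all four constraints $\nabla g_i^\top v\ge\phi_i$. Since $\sum g_i=\sum\phi_i=0$, they are equalities, and for $s\ne0$ they force $v=(s,y,-x)$.*

*For every $f$, the curve $\theta_t=(e^{-t},\cos t,\sin t)$ is therefore a trajectory, and $\|v_t\|\ge1$. Moreover $S(g(\theta_t))=\{\theta_t\}$, so (5) can fail when three thresholds decrease and one increases.*

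### 3.3 Discrete Time and Non-smooth Constraints

Theorem 3.1 also covers non-Lipschitz losses, such as $\ell_{1/2}$ penalties and matrix rank. For these we use projected steps, in the manner of Moreau (1977).

**Proposition 3.6.** *Let $S$ be as in Theorem 3.1, and let $c^0\ge c^1\ge\cdots$ satisfy $S(c^k)\neq\emptyset$. Assume $\nabla f$ is $L$-Lipschitz and bounded by $G$ on $\mathbb B_R$, and let $0<\epsilon\le1/(4L)$. Starting from $\theta_0\in S(c^0)$, let $\theta_{k+1}$ be any point of $S(c^{k+1})$ nearest to $\theta_k-\epsilon\nabla f(\theta_k)$. With $v_k=(\theta_k-\theta_{k+1})/\epsilon$ and $t=n\epsilon$,*

$$\frac1n\sum_{k<n}\|v_k\|\le\sqrt{\frac{8(C+1)GR}{t}}+\frac{2CR}{t}.$$

Here $v_k-\nabla f(\theta_k)$ is a proximal normal to $S(c^{k+1})$ at $\theta_{k+1}$, so $\|v_k\|$ measures stationarity. The thresholds may be chosen adaptively.

### 3.4 Scalar vs. Conic Constraints

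One might expect (5) to hold for any nested sets of bounded complexity. It does not, even when they are indexed by a convex cone order.

Let $\mathcal K\subset\mathbb R^m$ be a *proper* cone, that is, closed, convex, pointed and with non-empty interior. Write $c\le_{\mathcal K}c'$ if $c'-c\in\mathcal K$.

**Theorem 3.7.** *For a definable proper cone $\mathcal K$, the following are equivalent:*

*1) $\mathcal K$ is polyhedral.*

*2) Theorem 3.1 holds with $\le_{\mathcal K}$ in place of $\le$.*

*3) In every definable family of $\mathcal K$-increasing maps into $\mathbb B_1$ with closed graphs, the sums (5) along $\mathcal K$-monotone sequences are uniformly bounded.*

*For the cone of positive semidefinite $2\times2$ matrices, the sums are unbounded even for a single semialgebraic map.*

In the counterexample, a very low step travels along a flat boundary. Each passage adds a fixed amount of variation while barely changing the set. A curved cone allows infinitely many passages along one monotone sequence.

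### 3.5 Related Works

**Desingularization and Sweeping Processes** Kurdyka (1998) constructed a desingularizing function for one tame objective. Bolte et al. (2010) related his inequality to the one-threshold form of (2). D'Acunto & Kurdyka (2021) bounded gradient trajectories uniformly in families; see also Josz (2023).

The closest result is that of Daniilidis & Drusvyatskiy (2017), who desingularize tame set-valued maps of one real parameter; see also Daniilidis & Tapia-García (2021). It applies to $S(c_t)$ for a fixed definable path, with a bound that depends on the path. Our one-dimensional step is the talweg argument of these works. To our knowledge, the multi-parameter theorem and the characterization of cones are new. For nested convex sets, Manselli & Pucci (1991) bound the length of individual descent curves, which is a different quantity from the variation of the sets.

**Error Bounds and Constraint Qualifications** Hölder error bounds for analytic systems (Luo & Pang, 1994) give exact penalties for a fixed right-hand side. They do not telescope as the thresholds move. Bolte, Hochart & Pauwels (2018) show that the Mangasarian–Fromovitz condition fails at only finitely many thresholds along a diagonal line. Lemma 5.3 is a finiteness principle of this kind for all strictly increasing sequences.

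**Dynamic Barrier Methods** Muehlebach & Jordan (2022) and Allibhoy & Cortés (2024) analyze related flows under constraint qualifications. For one lexicographic constraint, Cao et al. (2025) give discrete-time complexity bounds, and Ahmadi et al. (2026) and Cortild et al. (2026) treat stochastic gradients. Those bounds need no tameness and are not implied by ours.

## 4 Conclusion, Limits, Future Directions

Tightening finitely many tame constraints moves the feasible set by a bounded total amount, and one tame potential accounts for all of this movement. The potential can take the place of a multiplier bound in the analysis of dynamic barriers.

We give no explicit estimate of $C$, which may be very large in high dimension. The potential may be discontinuous and is a tool for analysis; the algorithms never evaluate it. Theorem 3.4 assumes a bounded trajectory and does not assert that $\theta_t$ converges when $f$ is non-constant. Explicit and mini-batch steps can violate monotonicity and are not covered.

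## 5 Proofs

Every object in Section 5.1 may depend on a parameter in a definable set. Each statement is meant uniformly: constants are independent of the parameter, and the objects constructed are definable jointly in it. This matters because the induction introduces new parameters.

We use the following standard facts (van den Dries, 1998; van den Dries & Miller, 1996).

- Definable sets split into finitely many $C^2$ cells on which given definable functions are $C^2$. The numbers of cells and of connected components are bounded in families.
- A definable function of one variable is piecewise $C^1$ and monotone, with a bounded number of pieces in families. Pointwise one-sided limits of bounded definable one-parameter families exist and are definable.
- Definable choice and curve selection hold.
- A definable $Z\subset\mathbb R^m$ with empty interior has measure zero. Its points near which it is not a $C^1$ hypersurface form a definable set of dimension at most $m-2$.

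We write $c<c'$ if the inequality is strict in every coordinate. A *chain* is a sequence $c^1<c^2<\cdots$. An *increasing arc* is a definable $C^1$ curve on an open interval with $\dot c>0$. The map $\pi_j$ deletes coordinate $j$.

### 5.1 Proof of Theorem 3.1

Consider definable sets $W$ of triples $(c,y,\lambda)\in\mathbb R^m\times\mathbb R^n\times\mathbb R^m_+$ with $\|y\|\le1$. Call $W$ *admissible* if every definable curve in $W$ satisfies

$$|\lambda^\top\dot c|\le\|\dot y\|\qquad\text{at all but finitely many times.}\tag{7}$$

The model is the set of triples $(g(\theta),\theta,\lambda)$ with $\|\sum_i\lambda_i\nabla g_i(\theta)\|\le1$. For definable $Z\subset\mathbb R^m$, the part $W|Z$ of $W$ with $c\in Z$ is again admissible.

**Proposition 5.1.** *For admissible $W$, there are a constant $C_0$ and a definable non-decreasing $\Phi\colon\mathbb R^m\to[0,C_0]$ such that, for almost every $c$, all $(c,y,\lambda)\in W$ satisfy $\lambda\le\nabla\Phi(c)$.*

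*Proof of Theorem 3.1.* Rescale so that $R=1$. For $\kappa>0$, take the Lipschitz envelope

$$h_\kappa(x,c)=\min\Big\{2,\ \inf_{b\in\mathbb R^m,\ z\in S(b)}\big(\|x-z\|+\kappa\|c-b\|\big)\Big\}.$$

It is definable, $1$-Lipschitz in $x$ and $\kappa$-Lipschitz in $c$. It is non-increasing in $c$, because $S$ is increasing. Since the graph of $S$ is closed and its values lie in $\mathbb B_1$, we have $h_\kappa(x,c)\to\operatorname{dist}(x,S(c))$ for $x\in\mathbb B_1$ as $\kappa\to\infty$.

Let $\Omega_\kappa$ be the set of points near which $h_\kappa$ is $C^1$. It is definable, open and of full measure. Define

$$W_\kappa=\left\{\left(c,\ \tfrac13(x,h_\kappa(x,c)),\ -\tfrac15\nabla_ch_\kappa(x,c)\right)\colon\ (x,c)\in\Omega_\kappa,\ \|x\|\le1\right\}.$$

Along a definable curve in $W_\kappa$, the chain rule gives

$$|\nabla_ch_\kappa^\top\dot c|\le|\dot h_\kappa|+\|\dot x\|\le3\sqrt2\,\|\dot y\|\le5\|\dot y\|.$$

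So $W_\kappa$ is admissible. Proposition 5.1 gives functions $\Phi_\kappa$, bounded independently of $\kappa$, with $-\nabla_ch_\kappa(x,c)\le5\nabla\Phi_\kappa(c)$ for almost every $(x,c)\in\mathbb B_1\times\mathbb R^m$.

Fix $c\le c'$. By Fubini's theorem, for almost every $(x,z)$ this inequality holds almost everywhere on the segment from $c+z$ to $c'+z$. Along the segment, $h_\kappa$ is Lipschitz and $\Phi_\kappa$ is non-decreasing. Integration gives

$$h_\kappa(x,c+z)-h_\kappa(x,c'+z)\le5\left(\Phi_\kappa(c'+z)-\Phi_\kappa(c+z)\right).$$

Choose such pairs with $x\to\theta$, $z>0$ and $z\to0$. By monotonicity, $\Phi_\kappa(c+z)$ tends to $\Phi^+_\kappa(c):=\inf_{b>c}\Phi_\kappa(b)$, and likewise at $c'$. Now let $\kappa\to\infty$. This proves (4) for the definable non-decreasing function $\Psi=5\lim_{\kappa\to\infty}\Phi_\kappa^+$.

Taking $\theta\in S(c')$ gives (2), and (5) follows by telescoping. $\square$

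To prove Proposition 5.1, we first bound the multipliers on boxes $B=[a,b]=\{c\colon a\le c\le b\}$. Boxes $[a^k,b^k]$ form a *chain* if $b^k<a^{k+1}$ for all $k$. With $\sup\emptyset=0$, set

$$\rho(c)=\sup\{\lambda_1\colon(c,y,\lambda)\in W\},\qquad r_W(B,s)=\sup\{\rho(c)\colon c\in B,\ c_1=s\}.$$

Call a definable function $r(B,s)\in[0,\infty]$ *controlled* if there are constants $M,N$, a definable collection of *good* boxes, and a definable family of non-decreasing functions $\psi_B\colon\mathbb R\to[0,M]$ such that:

(a) every good box satisfies $\int_s^{s'}r(B,\sigma)\,d\sigma\le\psi_B(s')-\psi_B(s)$ for all $s\le s'$;

(b) every chain contains at most $N$ boxes that are *bad*, meaning not good.

**Lemma 5.2.** *If $W$ is admissible, then $r_W$ is controlled.*

*Proof of Proposition 5.1.* Apply Lemma 5.2. Let $k(c)\in\{0,\dots,N\}$ be the largest length of a chain of bad boxes whose upper corners are all $<c$. This function is definable and non-decreasing. For $a\le c$, define

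$$J(a,c)=\inf\{\psi_{[a,b]}(c_1)\colon b\ge c,\ [a,b]\text{ is good}\},$$

with $\inf\emptyset=M$. Then $J(a,c)\in[0,M]$ is non-decreasing in $c$. Put

$$\Phi_1(c)=Mk(c)+\sup\{J(a,c)\colon a\le c,\ k(a)=k(c)\}.\tag{8}$$

The function $\Phi_1$ is definable, with values in $[0,M(N+1)]$. To see that it is non-decreasing, let $c\le c'$. If $k(c)<k(c')$, then $\Phi_1(c)\le M(k(c)+1)\le\Phi_1(c')$. Otherwise, every $a$ allowed in (8) for $c$ is allowed for $c'$.

Suppose $k$ is constant near $c$, and let $c'=c+te_1$ with $t>0$ small. For any $a$ allowed for $c$, the box $[a,c']$ is good. Indeed, if it were bad, appending it to a longest chain below $a$ would give $k(c'')>k(c)$ for all $c''>c'$.

Hence the infimum defining $J(a,c')$ is over a non-empty set. Every box in that set contains the segment from $c$ to $c'$, and also competes in $J(a,c)$. Property (a) gives

$$J(a,c')\ge J(a,c)+\int_0^t\rho(c+se_1)\,ds.$$

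Taking the supremum over $a$ gives the same inequality for $\Phi_1$.

Near almost every $c$, the function $k$ is constant, $\Phi_1$ is $C^1$, and $\rho$ is continuous as a map into $[0,\infty]$. At these points $\partial_1\Phi_1\ge\rho$. Construct $\Phi_i$ in the same way for each coordinate, and take $\Phi=\sum_i\Phi_i$. $\square$

*Proof of Lemma 5.2.* We use four ways to obtain controlled functions.

(i) A definable function bounded by a finite sum of controlled functions is controlled. Intersect the collections of good boxes and add the $\psi_B$.

(ii) If the family $r_\delta$ is controlled uniformly in $\delta>0$, then $\liminf_{\delta\downarrow0}r_\delta$ is controlled. Declare a box good if it is good for all small $\delta$, and take $\psi_B=\lim_{\delta\downarrow0}\psi_{\delta,B}$. Fatou's lemma gives (a). By o-minimality, every other box is bad for all small $\delta$. Finitely many such boxes are therefore bad for a common $\delta$, which gives (b).

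(iii) If $r$ is controlled in $\mathbb R^{m-1}$ and $j\ge2$, then $r(\pi_jB,s)$ is controlled in $\mathbb R^m$, since chains project to chains.

(iv) If a definable set $Z$ contains no increasing arc, then $r_{W|Z}$ is controlled. Declare the boxes that miss $Z$ good, take $\psi_B=0$, and use Lemma 5.3 below for (b).

We argue by induction on $m$. Write $\rho_T=\min(\rho,T)$ for $T>0$.

*Step 1: lines.* Fix $e\in\mathbb R^{m-1}$. Wherever $\rho_T(s,e)>0$, choose definably $((s,e),y(s),\lambda(s))\in W$ with $\lambda_1(s)\ge\rho_T(s,e)/2$. By (7), $\rho_T(s,e)\le2\|y'(s)\|_1$ at all but finitely many of these $s$.

Let $\psi(s)=2\int_{-\infty}^s\|y'\|_1$, integrating only over the domain of $y$. This is a sum of a bounded number of absolute increments of the coordinates of $y$. It is therefore definable and bounded, uniformly in $e$ and $T$.

Consequently, the restriction of $\rho_T$ to any one of the $2^{m-1}$ edges of $B$ parallel to $e_1$ is a controlled function of $(B,s)$, with all boxes good. For $m=1$, letting $T\to\infty$ and using (ii) proves the lemma. Now assume $m\ge2$.

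*Step 2: sets with empty interior.* We show that $r_{W|Z}$ is controlled when $Z$ is definable and has empty interior. Partition $Z$ into $C^1$ cells. At each $c\in Z$, choose definably a non-zero normal $\xi(c)$ to its cell, with $\xi_1(c)\ge0$. Every definable curve in $Z$ satisfies $\xi^\top\dot c=0$ at all but finitely many times. Hence $Z_0=\{c\in Z\colon\xi(c)\ge0\}$ contains no increasing arc.

For $j\ge2$, let $W_j$ consist of all $(\pi_jc,y,\pi_j\lambda')$ such that

$$(c,y,\lambda)\in W|Z,\qquad\lambda'=\lambda+t\xi(c)\ge0\ \text{ for some }t\ge0,\qquad\lambda'_j=0.$$

A definable curve in $W_j$ lifts, by definable choice, to a curve of such $(c,y,\lambda,t)$. At all but finitely many times,

$$(\pi_j\lambda')^\top\pi_j\dot c=\lambda'^\top\dot c=\lambda^\top\dot c.$$

Thus $W_j$ is admissible, and $r_{W_j}$ is controlled by induction.

Take $(c,y,\lambda)\in W$ with $c\in Z\setminus Z_0$. Then $\xi(c)$ has a negative coordinate, and all such coordinates have index at least $2$. For $t=\min_{\xi_j<0}\lambda_j/|\xi_j|$, we get $\lambda'\ge0$, $\lambda'_1\ge\lambda_1$, and $\lambda_j'=0$ for some $j\ge2$. Therefore

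$$r_{W|Z}(B,s)\le r_{W|Z_0}(B,s)+\sum_{j\ge2}r_{W_j}(\pi_jB,s),$$

and (i), (iii) and (iv) apply.

*Step 3: the general case.* Fix $T$. Choose a closed definable set $E$ with empty interior such that, on each component of its complement, $\rho_T$ is $C^1$ and each partial derivative has constant sign. For $\delta>0$, the set $E_\delta$ of points at distance exactly $\delta$ from $E$ also has empty interior. If $E$ is empty, so is $E_\delta$.

Let $c\in B\setminus E$ with $c_1=s$, and let $\delta$ be smaller than its distance from $E$. Move $c_2$ to an endpoint of $[a_2,b_2]$, in a direction in which $\rho_T$ does not decrease. Do the same for $c_3,\dots,c_m$, but stop if the path meets $E_\delta$.

The path stays in $B\cap\{c_1=s\}$ and in one component of the complement of $E$. It ends in $E_\delta$ or on an edge of $B$ parallel to $e_1$. As this holds for all small $\delta$,

$$\min\{r_W(B,s),T\}\le r_{W|E}(B,s)+\liminf_{\delta\downarrow0}r_{W|E_\delta}(B,s)+\sum_{e\in\prod_{j\ge2}\{a_j,b_j\}}\rho_T(s,e).$$

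By Steps 1–2 and (i)–(ii), the left side is controlled uniformly in $T$. Let $T\to\infty$ and apply (ii) again. $\square$

**Lemma 5.3.** *If a definable set $Z\subset\mathbb R^m$ contains no increasing arc, then the chains in $Z$ have bounded length.*

*Proof.* We use induction on $m$. For $m=1$, the set $Z$ is finite. Let $m\ge2$.

We may assume that $Z$ is closed. Indeed, a point $p$ on an increasing arc in $\overline Z$ lies in the closure of $\{z\in Z\colon z>p\}$. Curve selection then gives a definable curve $z(t)>p$ in $Z$ that tends to $p$ as $t\downarrow0$. All its coordinates have positive derivative for small $t$, contrary to the hypothesis.

First suppose $\dim Z\le m-2$, and partition $Z$ into $C^1$ cells. No tangent space $V$ of a cell contains a vector $>0$. By Gordan's theorem, $0$ is a convex combination of the coordinate functionals restricted to $V$. By Carathéodory's theorem, at most $\dim V+1\le m-1$ of them are needed. So there is a non-zero normal $\xi\ge0$ with $\xi_j=0$ for some $j$.

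Let $Z_j$ be the set of points where the index $j$ can be used. An increasing arc in $\pi_jZ_j$ would lift, on a subinterval, to a $C^1$ curve in one cell with $\xi^\top\dot c>0$, which is impossible. Induction bounds the chains in each $\pi_jZ_j$, and hence those in $Z$.

In general $Z$ has empty interior. Let $E$ be the set of its points near which it is not a $C^1$ hypersurface. By the preceding case, chains in $E$ have length at most some $N_1$. Let $N_2$ bound the number of components of $Z\cap Q$ over all open boxes $Q$, and put $l=N_2+2$.

Suppose $Z$ contains a chain $p^0<\dots<p^{l(N_1+1)}$. One of the $N_1+1$ open boxes $Q=(p^{kl},p^{(k+1)l})$ misses $E$. It contains $N_2+1$ points of the chain. Two of them, $p<q$, lie in the same component $\Sigma$ of $Z\cap Q$.

The set $\Sigma$ is a connected $C^1$ hypersurface that is closed in $Q\cong\mathbb R^m$. By the Jordan–Brouwer separation theorem, $Q\setminus\Sigma$ has two components, each with boundary $\Sigma$ in $Q$. The vector $q-p>0$ is nowhere tangent to $\Sigma$. By connectedness, it points into the same component at every point of $\Sigma$.

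The segment from $p$ to $q$ meets $\Sigma$ finitely many times, and at least twice. Between two consecutive crossings it would have to lie in both components, a contradiction. $\square$

### 5.2 Proof of Corollary 3.2

1) Apply (4) with $c'=g(\theta)\vee c$, noting that $\theta\in S(c')$.

2) This is the exact penalization argument of Clarke (1983). On $S(c)$ we have $P_\mu=f+\mu\Psi(c)$. If $\theta\in X\setminus S(c)$ and $z$ is a nearest feasible point, part 1 gives $P_\mu(\theta)\ge P_\mu(z)+(\mu-G)\|\theta-z\|>P_\mu(z)$.

3) Let $\theta\in S(c)$ and $\lambda\ge0$ satisfy $\lambda^\top(g(\theta)-c)=0$, and put $w=\sum_i\lambda_i\nabla g_i(\theta)$. For $b\le c$, write $\omega=\Psi(c)-\Psi(b)$. If $\omega<2R$, then (4) gives $z\in S(b)$ with $\|z-\theta\|\le\omega$. Hence

$$\lambda^\top(c-b)\le\lambda^\top(g(\theta)-g(z))\le(\|w\|+o(1))\,\omega\qquad\text{as }\omega\to0.\tag{9}$$

Take $b=c-he_i$, let $h\downarrow0$, and use $w=-\nabla f(\theta)$. $\square$

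### 5.3 Proof of Theorem 3.4

1) The path $c_t$ is locally absolutely continuous. Almost everywhere, $\dot c_{i,t}=-\nabla g_i(\theta_t)^\top v_t\le-\phi_{i,t}$ for $i\in I_t$, and $\dot c_{i,t}=0$ otherwise. On the set of times where $g_i(\theta_t)=\hat c_i$, this holds because both $g_i(\theta_t)$ and $c_{i,t}$ have derivative zero almost everywhere. Thus $c_t$ and $\Psi(c_t)$ are non-increasing.

Set $\lambda_{i,t}=0$ for $i\notin I_t$, so that $\lambda_t^\top(g(\theta_t)-c_t)=0$. Apply (9) with $c=c_t$ and $b=c_{t+h}$. For almost every $t$,

$$\|w_t\|\,\ell_t=w_t^\top v_t=-\lambda_t^\top\dot c_t\le-\|w_t\|\frac d{dt}\Psi(c_t).$$

Since $\ell_t=0$ when $w_t=0$, integration yields

$$\int_s^t\ell_r\,dr\le\Psi(c_s)-\Psi(c_t)\le CR.\tag{10}$$

2) Because $u_t\perp w_t$, we have $\nabla f^\top u_t=v_t^\top u_t=\|u_t\|^2$. Therefore

$$\frac d{dt}f(\theta_t)=-\|u_t\|^2-\ell_t\nabla f^\top n_t\le-\|u_t\|^2+G\ell_t.$$

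Integrate, and add $\mu$ times the first inequality in (10).

3) Use part 2 with $\mu=2G$, the bound $f(\theta_0)-f(\theta_t)\le2GR$, and $\phi_{i,s}\le-\dot c_{i,s}$ for $i\in I_s$. They give

$$\int_0^t\Big(\|u_s\|^2+G\ell_s+\nu\sum_{i\in I_s}\phi_{i,s}\Big)ds\le A.$$

The integrand is at most $A/t\le G^2$ on a set of positive measure. On that set $\ell_s\le G$, so $\|v_s\|^2=\|u_s\|^2+\ell_s^2\le\|u_s\|^2+G\ell_s$. Hence $K_\nu(s)\le A/t$ there. $\square$

### 5.4 Proof of Proposition 3.6

Let $\Delta_k=\theta_{k+1}-\theta_k$ and $\delta_k=\operatorname{dist}(\theta_k,S(c^{k+1}))$. By (5), $\sum_k\delta_k\le CR$. Comparing $\theta_{k+1}$ with a point of $S(c^{k+1})$ nearest to $\theta_k$ gives

$$\nabla f(\theta_k)^\top\Delta_k\le G\delta_k+\frac{\delta_k^2-\|\Delta_k\|^2}{2\epsilon}.$$

Call a step *long* if $\|\Delta_k\|>2\delta_k$. For a long step, smoothness and $L\le1/(4\epsilon)$ imply

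$$f(\theta_{k+1})-f(\theta_k)\le G\delta_k-\frac{\|\Delta_k\|^2}{4\epsilon}.$$

Any other step increases $f$ by at most $2G\delta_k$. Summing gives $\sum_{\rm long}\|\Delta_k\|^2\le8\epsilon(C+1)GR$. The other steps have total length at most $2CR$. Apply Cauchy–Schwarz to the long steps and divide by $n\epsilon$. $\square$

### 5.5 Proof of Theorem 3.7

*Polyhedral cones.* Let $\mathcal K=\{c\colon Dc\ge0\}$, where $D$ has no zero row. Define $\tilde S$ by letting its graph be the closure of

$$\{(u,z)\colon z\in S(c)\text{ for some }c\text{ with }Dc\le u\}.$$

This map is definable and increasing, and $S(c)\subset\tilde S(Dc)$. If $e\in\operatorname{int}\mathcal K$, then $De>0$, so $\tilde S(Dc)\subset S(c+\delta e)$ for all $\delta>0$. Since $S$ has closed graph, $\tilde S(Dc)=S(c)$. Apply Theorem 3.1 to $\tilde S$ and compose its potential with $D$. Thus 1) implies 2), and clearly 2) implies 3).

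*The semidefinite cone.* This cone and its dual are

$$\mathcal K_0=\{c\colon c_1,c_3\ge0,\ c_2^2\le c_1c_3\},\qquad\mathcal K_0^*=\{\xi\colon\xi_1,\xi_3\ge0,\ \xi_2^2\le4\xi_1\xi_3\}.$$

Define

$$p=\tfrac12c_1^2-c_2,\qquad q=c_3-2c_1c_2+\tfrac23c_1^3,\qquad H=q/p^2,$$

and the bounded open set $U=\{|c_1|<2,\ 0<p<\tfrac14,\ |q|<2p^2\}$. With $\omega=q/p$, differentiation gives

$$p^2\nabla H=\left((c_1-\omega)^2+2p-\omega^2,\ \ -2(c_1-\omega),\ \ 1\right).$$

On $\overline U\cap\{p>0\}$ we have $\omega^2\le4p^2<2p$. Hence $\nabla H\in\operatorname{int}\mathcal K_0^*$ there.

Both $p$ and $q$ vanish on the curve $\gamma(s)=(s,s^2/2,s^3/3)$. For $s<s'$, the chord $\gamma(s')-\gamma(s)=\int_s^{s'}(1,\sigma,\sigma^2)\,d\sigma$ lies in $\operatorname{int}\mathcal K_0$, by the strict Cauchy–Schwarz inequality. Let $s_k=1-2^{-k}$ for $k\ge1$. Choose small neighborhoods $O_k$ of $\gamma(s_k)$ with $O_{k+1}-O_k\subset\operatorname{int}\mathcal K_0$.

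Start at the point with $c_1=s_k$, $p=\eta$ and $q=0$, and move in the direction $(1,0,1)\in\operatorname{int}\mathcal K_0$. While $c_1<2$, we have $0\le\dot p\le2$ and $\dot q\ge1$. For small $\eta>0$, the function $H$ therefore reaches $1$ within time $4\eta^2$. This gives a segment $\sigma_k\subset U\cap O_k$ on which $H$ increases from $0$ to $1$. Taken in order, these segments are $\mathcal K_0$-increasing.

Let $\tau(c)=2(c_1+c_3)$, and let $\delta(c)$ be the distance from $c$ to $\mathbb R^3\setminus U$. Set

$$\chi(x,c)=\tau(c)+\min\{\delta(c),[H(c)-x]_+\}\quad\text{for }c\in U,$$

and $\chi(x,c)=\tau(c)$ otherwise. This function is semialgebraic, continuous, and $1$-Lipschitz in $x$.

It is also $\mathcal K_0$-non-decreasing in $c$. Indeed, $\tau(e)\ge2\|e\|$ for $e\in\mathcal K_0$, so $\tau$ and $\tau+\delta$ are non-decreasing in the direction $e$. Inside $U$, so is $H$, and

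$$\chi=\max\{\tau,\ \min\{\tau+\delta,\ \tau+H-x\}\}.$$

A line meets $U$ in finitely many intervals, so continuity gives monotonicity on the whole line.

The map

$$S(c)=\{(x,z)\in[0,1]\times[0,10]\colon z\le\chi(x,c)\}$$

is thus semialgebraic and $\mathcal K_0$-increasing, with closed graph. Take sufficiently close points $c\le_{\mathcal K_0}c'$ on $\sigma_k$, and put $x=H(c)$. Then $\chi(x,c')-\chi(x,c)\ge H(c')-H(c)$ and $(x,\chi(x,c'))\in S(c')$. The Lipschitz bound in $x$ gives

$$d_H(S(c),S(c'))\ge\frac{H(c')-H(c)}{\sqrt2}.$$

A fine partition of each $\sigma_k$ contributes at least $1/\sqrt2$, so the sums (5) are unbounded. Rescaling puts the values of $S$ in $\mathbb B_1$.

This example can be written as one matrix inequality. Let $X$ be the graph of $S$ over a compact box containing all the segments. For $c$ in the box, the feasible set $\{(b,z)\in X\colon b\le_{\mathcal K_0}c\}$ projects onto $S(c)$. Its variation is therefore unbounded too.

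*Other non-polyhedral cones.* Let $\mathcal K$ be definable, proper and non-polyhedral, and let $Q$ be a compact base of $\mathcal K^*$. Finitely many connected $C^2$ pieces are dense in the relative boundary of $Q$. If all were flat, finitely many supporting hyperplanes would cover the boundary, and $Q$ would be a polytope. So some boundary point has a tangent direction of non-zero curvature.

Intersect $Q$ with the plane through this tangent line and an interior point. In suitable affine coordinates, the section lies in $\xi_3\ge0$, and its boundary near the origin is $\xi_3=\xi_2^2/4+o(\xi_2^2)$. Form the cone over the section, placed at $\xi_1=1$.

The images of this cone under $\operatorname{diag}(1,r,r^2)$ converge to $\mathcal K_0^*$ as $r\to\infty$, in Hausdorff distance on the unit sphere. Near the origin this follows from the expansion. The rest of the section has $\xi_3$ bounded away from zero, so its directions tend to $(0,0,1)\in\mathcal K_0^*$.

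Thus there are injective linear maps $B_r\colon\mathbb R^3\to\mathbb R^m$ with $B_r^{-1}(\mathcal K^*)\to\mathcal K_0^*$. The surjections $D_r=B_r^\top$ satisfy $(D_r\mathcal K)^*=B_r^{-1}(\mathcal K^*)$. Duality of closed convex cones is continuous (Walkup & Wets, 1967), so $\overline{D_r\mathcal K}\to\mathcal K_0$.

Given $n$, choose $\eta>0$ such that $U_\eta=U\cap\{p>\eta\}$ contains $\sigma_1,\dots,\sigma_n$. Construct $S_\eta$ as above from $U_\eta$. It has variation at least $n/\sqrt2$ along a finite sequence whose increments lie in $\operatorname{int}\mathcal K_0$.

The set $\nabla H(\overline{U_\eta})$ is compact in $\operatorname{int}\mathcal K_0^*$, and $\tau(e)\ge\|e\|$ on all cones near $\mathcal K_0$. For large $r$, the map $c\mapsto S_\eta(D_rc)$ is therefore $\mathcal K$-increasing. The increments of the finite sequence also lie in $D_r\mathcal K$, so it lifts to a $\mathcal K$-increasing sequence.

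All these maps belong to the semialgebraic family $c\mapsto S_\eta(Dc)$ with parameters $(\eta,D)$. Its $\mathcal K$-increasing members form a definable family with unbounded variation. Hence 3) fails. $\square$

## References

Ahmadi, M. M., Cao, J., Mokhtari, A., & Yazdandoost Hamedani, E. (2026). Stochastic dynamic barrier perturbed gradient methods for nonconvex simple bilevel optimization. arXiv:2607.10957.

Allibhoy, A., & Cortés, J. (2024). Control-barrier-function-based design of gradient flows for constrained nonlinear programming. *IEEE Trans. Automat. Control*.

Bolte, J., Daniilidis, A., Ley, O., & Mazet, L. (2010). Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.*

Bolte, J., Hochart, A., & Pauwels, E. (2018). Qualification conditions in semialgebraic programming. *SIAM J. Optim.*

Cao, J., Jiang, R., Yazdandoost Hamedani, E., & Mokhtari, A. (2025). On the complexity of finding stationary points in nonconvex simple bilevel optimization. arXiv:2507.23155.

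Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.

Cortild, D., Staudigl, M., Peypouquet, J., & Cartis, C. (2026). Stochastic nonconvex bilevel optimization: improved rates without rare-visit assumption. arXiv:2609.06580.

D'Acunto, D., & Kurdyka, K. (2021). Bounding the length of gradient trajectories. *Ann. Polon. Math.*

Daniilidis, A., & Drusvyatskiy, D. (2017). Sweeping by a tame process. *Ann. Inst. Fourier*.

Daniilidis, A., & Tapia-García, S. (2021). Desingularization of the sweeping process mapping. arXiv:2110.08686.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van den Dries, L., & Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.*

Gong, C., Liu, X., & Liu, Q. (2021). Bi-objective trade-off with dynamic barrier gradient descent. *NeurIPS*.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*.

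Josz, C. (2023). Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534.

Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*.

Lopez-Paz, D., & Ranzato, M. (2017). Gradient episodic memory for continual learning. *NeurIPS*.

Luo, Z.-Q., & Pang, J.-S. (1994). Error bounds for analytic systems and their applications. *Math. Program.*

Manselli, P., & Pucci, C. (1991). Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*.

Moreau, J. J. (1977). Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations*.

Muehlebach, M., & Jordan, M. I. (2022). On constraints in first-order optimization: a view from non-smooth dynamical systems. *JMLR*.

Walkup, D. W., & Wets, R. J.-B. (1967). Continuity of some convex-cone-valued mappings. *Proc. Amer. Math. Soc.*
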